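# A classification of the one-dimensional fixed point sets of convex-valued strict pseudo-contractions with relatively compact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets are fixed point sets of multivalued strictly pseudo-contractive mappings in Hilbert spaces. For mappings with convex values and relatively compact range, we answer the question, up to homeomorphism, for sets of dimension at most one. Such a set is either star-shaped or is swept out by a one-parameter family of star-shaped slices, whose centres can be chosen to form a closed set. Conversely, every compact space of this form is the fixed point set of a convex-valued nonexpansive mapping. In particular, a locally connected curve occurs if and only if it is a dendrite whose branch points lie on one arc. Thus the topologist's sine curve occurs, while a certain tree with six leaves does not.

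**Mathematics Subject Classification (2010):** 47H04, 47H09, 47H10, 54F15, 54F50.

**Keywords:** Fixed point set, Strict pseudo-contractions, Multivalued mappings, Endpoint condition, Star-shaped set, Dendrite.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We write $CB(C)$ for the family of its nonempty closed bounded subsets and $\mathcal H$ for the Hausdorff metric. Following Chidume et al. [5], a mapping $S:C\to CB(C)$ is *$k$-strictly pseudo-contractive*, where $0\le k<1$, if

$$\mathcal H(Sx,Sy)^2\le\|x-y\|^2+k\|(x-u)-(y-v)\|^2\qquad \forall x,y\in C,\ u\in Sx,\ v\in Sy. \tag{1.1}$$

For $k=0$, the mapping is *nonexpansive*. The fixed point set of $S$ is $F(S)=\{x:x\in Sx\}$, and $p$ is an *endpoint* of $S$ if $Sp=\{p\}$.

We call $S$ *admissible* if it satisfies (1.1) for some $k<1$, its values are convex, and its range $\bigcup_{x\in C}Sx$ is relatively compact. The last condition is automatic for bounded $C\subset\mathbb R^d$.

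Recently, Owolabi, Alakoya and Mewomo [11] proposed an inertial shrinking projection algorithm for problems involving mappings of type (1.1). After their Definition 2.11, they state that $F(S)$ is closed and convex. This is true for single-valued mappings, but convexity fails in general. For example,

$$S(t,x)=[-1,1]\times\{|t|\},\qquad (t,x)\in[-1,1]\times[0,1],$$

is nonexpansive and has a V-shaped fixed point set. The convergence theorem of [11] assumes an endpoint condition, so the example does not contradict it. It does raise a question: *if $F(S)$ need not be convex, which shapes can it have?*

In 1972, Ko [8] proved convexity of $F(S)$ under convexity assumptions on $I-S$; see also Khan [7]. In 1987, Ricceri [12] proved that the fixed point set of a contraction with closed convex values is an absolute retract. Later, Chanthorn and Chaoha [4] established contractibility for certain nonexpansive multivalued mappings. Saint Raymond [13] showed that a convex-valued nonexpansive mapping on the whole space can have a disconnected fixed point set. These results give properties of fixed point sets, or individual examples. We know of no earlier classification for convex-valued nonexpansive mappings, even among finite graphs.

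In this paper, we prove the following.

1. In any dimension, every *star bundle* is the fixed point set of an admissible nonexpansive mapping. A star bundle is a compact family of star-shaped sets with a closed spine of centres (Definition 2.1, Theorem 3.1).
2. A nonempty compact metric space of dimension at most one is homeomorphic to the fixed point set of an admissible mapping if and only if it is homeomorphic to a star bundle over a point or over $[0,1]$ (Theorem 4.7, Corollary 4.8).
3. Among one-dimensional locally connected continua, these spaces are exactly the dendrites whose branch points lie on one arc (Theorem 5.1).

Section 2 collects the tools we need. Section 3 constructs mappings with prescribed fixed point sets. Section 4 shows that, in dimension one, the construction gives every possible shape. Sections 5 and 6 contain applications and examples, and Section 7 concludes.

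## 2. Preliminaries

We write $P_D$ for the metric projection onto a closed convex set $D$. A set $A$ is *star-shaped about* $p\in A$ if $[p,x]\subset A$ for all $x\in A$. Dimension means covering dimension.

A *continuum* is a nonempty compact connected metric space, and an *arc* is a homeomorphic copy of $[0,1]$. A *simple triod* is a union of three arcs that share one end and are otherwise disjoint.

**Definition 2.1.** Let $H_1,H_2$ be Hilbert spaces and let $\Lambda\subset H_1$ be nonempty, compact and convex. For $A\subset\Lambda\times H_2$, put $A_t=\{x:(t,x)\in A\}$. A compact set $X\subset\Lambda\times H_2$ is a *star bundle over* $\Lambda$ if it has a closed subset $E$, called a *spine*, such that for every $t\in\Lambda$:

(i) $E_t$ is nonempty and convex;

(ii) $X_t$ is star-shaped about each point of $E_t$.

A star bundle over a point is simply a compact star-shaped set.

The next lemma is the averaging argument of Browder and Petryshyn [2], applied to multivalued mappings.

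**Lemma 2.2.** *Let $S$ be admissible and let $C_0$ be the closed convex hull of its range. Then $Tx=kx+(1-k)Sx$ defines a nonexpansive mapping of the compact set $C_0$ into its compact convex subsets. It has the same fixed points and endpoints as $S$.*

*Proof.* Only nonexpansiveness needs verification. For $u\in Sx$, put $v=P_{Sy}u$. Then $\|u-v\|\le\mathcal H(Sx,Sy)$, so (1.1) gives

$$
\begin{aligned}
\|k(x-y)+(1-k)(u-v)\|^2&=k\|x-y\|^2+(1-k)\|u-v\|^2-k(1-k)\|(x-y)-(u-v)\|^2\\
&\le\|x-y\|^2 .
\end{aligned}
$$

The same holds with $x$ and $y$ interchanged. □

To study $F(S)$, we may therefore work in the following setting.

**Assumption 2.3.** *The set $C$ is compact and convex, $T:C\to CB(C)$ is nonexpansive with convex values, and $K=F(T)$.*

For $w\in H$, define a selection of $T$ by

$$\sigma_w(z)=P_{Tz}w,\qquad z\in C.$$

It is jointly continuous in $(w,z)$. Indeed, if $(w_n,z_n)\to(w,z)$, then every cluster point of $\sigma_{w_n}(z_n)$ belongs to $Tz$ and lies at distance $d(w,Tz)$ from $w$. By Schauder's theorem, $\sigma_w$ has a fixed point, so the compact set $K$ is nonempty. Nonexpansiveness of $T$ gives

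$$\|\sigma_w(z)-w\|\le\|z-y\|\qquad\text{whenever } w\in Ty. \tag{2.1}$$

**Lemma 2.4.** [1] *Let $C$ be a nonempty compact convex subset of a Banach space and let $f:[0,1]\times C\to C$ be continuous. Then $\{(s,z):f(s,z)=z\}$ contains a continuum meeting both $\{0\}\times C$ and $\{1\}\times C$.*

**Lemma 2.5.** [6, Theorem VI 4] *In a compact metric space of dimension at most one, every continuous map from a closed subset to the circle extends to the whole space.*

**Lemma 2.6.** [9, Chapter VIII] *A locally connected continuum that contains neither a simple closed curve nor a simple triod is a point or an arc.*

The following consequence of Ricceri's theorem [12] is proved for completeness.

**Lemma 2.7.** *Under Assumption 2.3, suppose $\dim K\le1$. Then the intersection of any two continua in $K$ is connected or empty.*

*Proof.* For $0<\varepsilon<1$, the mapping $T_\varepsilon z=(1-\varepsilon)Tz+\varepsilon C$ is a $(1-\varepsilon)$-contraction, and $K\subset F(T_\varepsilon)$. The distances between successive iterates of $z\mapsto P_{T_\varepsilon z}z$ shrink by a factor of at most $1-\varepsilon$. These iterates therefore converge uniformly to a retraction of $C$ onto $F(T_\varepsilon)$. Also, $d(z,Tz)\le\varepsilon\operatorname{diam}C$ on $F(T_\varepsilon)$. Hence every neighbourhood of $K$ in $C$ contains some $F(T_\varepsilon)$.

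Suppose that $L_1,L_2\subset K$ are continua and $L_1\cap L_2=A\cup B$, with $A,B$ nonempty, closed and disjoint. Choose a continuous $g:K\to[0,1]$ equal to $0$ on $A$ and to $1$ on $B$. Put $f=e^{i\pi g}$ on $L_1$ and $f=e^{-i\pi g}$ on $L_2$.

By Lemma 2.5, $f$ extends to a circle-valued map on $K$, and hence to a neighbourhood of $K$. Using one of the retractions above, it extends to $C$. Since $C$ is convex, $f=e^{ih}$ for a continuous real function $h$. Now $h-\pi g$ is constant on $L_1$, and $h+\pi g$ is constant on $L_2$. For $a\in A$ and $b\in B$, the number $h(b)-h(a)$ thus equals both $\pi$ and $-\pi$, a contradiction. □

## 3. Proposed Construction

In this section, we realize every star bundle as a fixed point set. No restriction on dimension is needed.

**Theorem 3.1.** *Let $X\subset\Lambda\times H_2$ be a star bundle with spine $E$. Let $D$ be the closed convex hull of $\bigcup_tX_t$, and put $C=\Lambda\times D\subset H_1\oplus H_2$. Then there is a nonexpansive mapping $T:C\to CB(C)$ with compact convex values such that $F(T)=X$. Moreover, $T(t,e)=\Lambda\times\{e\}$ for all $(t,e)\in E$.*

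*Proof.* The set $C$ is compact. If $X=C$, take $T(t,x)=\Lambda\times\{x\}$. Assume from now on that $X\ne C$. By a *cut* we mean a function

$$\ell(t,x)=\langle x,v\rangle-g(t),$$

where $\|v\|=1$, $g:\Lambda\to\mathbb R$ is Lipschitz, and $\ell\le0$ on $E$. Write $\ell^\pm=\max\{\pm\ell,0\}$.

**Step 1:** We find cuts $\ell_1,\ell_2,\dots$ such that

$$\text{for all }\xi\in X\text{ and }\zeta\in C\setminus X,\text{ some }j\text{ satisfies }\ \ell_j(\xi)<0<\ell_j(\zeta). \tag{3.1}$$

Fix $\xi$ and $\zeta=(t_0,x_0)$, and put $G=E\cup\{\xi\}$. By Definition 2.1, the convex hull of $G_{t_0}$ is a compact subset of $X_{t_0}$. So there are a unit vector $v$ and a number $c$ with

$$\langle x,v\rangle<c<\langle x_0,v\rangle\qquad\forall x\in G_{t_0}.$$

The compact set $\{(t,x)\in G:\langle x,v\rangle\ge c\}$ has no point with $t=t_0$. Hence, for large $\mu$, the function $g(t)=c+\mu\|t-t_0\|$ gives a cut that is negative on $G$ and positive at $\zeta$.

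Each cut works for an open set of pairs $(\xi,\zeta)$. Since $X\times(C\setminus X)$ is a separable metric space, a sequence of cuts suffices.

**Step 2:** We associate nonexpansive mappings with a cut. Let $g$ be $\mu$-Lipschitz and let $0\le\lambda\le(1+\mu^2)^{-1}$. Define

$$U(t,x)=x-\lambda\,\ell^+(t,x)\,v .$$

For $\zeta=(t,x)$ and $\zeta'=(t',x')$, put $\delta=\ell^+(\zeta)-\ell^+(\zeta')$. Since $\delta^2\le\delta(\ell(\zeta)-\ell(\zeta'))$, we have

$$\delta\langle x-x',v\rangle\ge\delta^2-\mu|\delta|\,\|t-t'\|.$$

Consequently,

$$
\begin{aligned}
\|U\zeta-U\zeta'\|^2&\le\|x-x'\|^2-2\lambda\delta^2+2\lambda\mu|\delta|\,\|t-t'\|+\lambda^2\delta^2\\
&\le\|\zeta-\zeta'\|^2-\lambda\big(2-\lambda(1+\mu^2)\big)\delta^2\\
&\le\|\zeta-\zeta'\|^2-\lambda\delta^2 .
\end{aligned}\tag{3.2}
$$

**Step 3:** We define $T$. Let $v_j$ and $\mu_j$ correspond to $\ell_j$. For $\xi\in X$, set

$$\lambda_j(\xi)=\min\Big\{\ell_j^-(\xi),\frac1{1+\mu_j^2}\Big\},\qquad
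U_\xi(t,x)=P_D\Big(x-\sum_{j=1}^\infty2^{-j}\lambda_j(\xi)\,\ell_j^+(t,x)\,v_j\Big).$$

Each $E_t$ is nonempty, so $\ell_j^+\le\operatorname{diam}D$ on $C$. The series therefore converges uniformly, and $U_\xi\zeta$ is jointly continuous. By (3.2) and convexity of the squared norm,

$$\|U_\xi\zeta-U_\xi\zeta'\|^2\le\|\zeta-\zeta'\|^2-\sum_j2^{-j}\lambda_j(\xi)\big(\ell_j^+(\zeta)-\ell_j^+(\zeta')\big)^2. \tag{3.3}$$

It follows that

$$T\zeta=\Lambda\times\overline{\operatorname{conv}}\,\{U_\xi\zeta:\xi\in X\}$$

is nonexpansive and has compact convex values in $C$. If $(t,e)\in E$, then $U_\xi(t,e)=e$ for every $\xi$, so $T(t,e)=\Lambda\times\{e\}$.

**Step 4:** We identify the fixed points. If $\zeta=(t,x)\in X$, then $\lambda_j(\zeta)\ell_j^+(\zeta)=0$ for all $j$. Hence $U_\zeta\zeta=x$, and $\zeta\in T\zeta$.

If $\zeta=(t,x)\notin X$, choose $e\in E_t$ and apply (3.3) with $\zeta'=(t,e)$. By (3.1),

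$$\|U_\xi\zeta-e\|<\|x-e\|\qquad\forall\xi\in X.$$

Since $X$ is compact, all the points $U_\xi\zeta$ lie in one closed ball about $e$ that excludes $x$. So does their closed convex hull, and thus $\zeta\notin T\zeta$. □

**Remark 3.2.** Averaging countably many nonexpansive mappings is an idea of Bruck [3]. It has been used to realize convex sets as fixed point sets; see Neumann [10]. Two further features allow nonconvex sets here. The constant factor $\Lambda$ leaves the term $\|t-t'\|^2$ free to absorb the motion of the cuts, and the weights depend on the point $\xi$ that is to be kept fixed.

## 4. Structure Analysis

In this section, we work under Assumption 2.3. For $p\in K$, let

$$N(p)=\{v\in H:\langle v,c-p\rangle\le0\ \ \forall c\in Tp\}$$

be the normal cone of $Tp$ at $p$. For $p,x\in K$, write

$$p\preceq x\quad\iff\quad x-p\in N(p)\quad\iff\quad\sigma_x(p)=p .$$

This relation is reflexive and closed. For $p\in K$ and $w\in H$, define the compact sets

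$$R(p)=\{x\in K:p\preceq x\},\qquad Z(w)=\{z\in K:w-z\in N(z)\}.$$

Thus $Z(w)$ is the fixed point set of $\sigma_w$. For $x\in K$, we have $Z(x)=\{p\in K:p\preceq x\}$.

**Lemma 4.1.** *Let $p\preceq z$ and put $u=z-p$.*

(i) *Every $m\in[p,z]$ belongs to $K$ and satisfies $u\in N(m)$. In particular, $p\preceq m\preceq z$.*

(ii) *If also $z\preceq p$, then $N(p)=N(z)$.*

*Proof.* We may assume $u\neq0$.

(i) Let $m=p+su$, where $0\le s\le1$. Since $u\in N(p)$ and $\mathcal H(Tm,Tp)\le s\|u\|$, we have

$$Tm\subset\{c:\langle c-p,u\rangle\le s\|u\|^2\}=\{c:\langle c-m,u\rangle\le0\}.$$

Since $z\in Tz$, the set $Tm$ contains a point within distance $\|z-m\|$ of $z$. The only such point of the displayed half-space is $m$. Hence $m\in Tm$ and $u\in N(m)$.

(ii) By (i), both $u$ and $-u$ belong to $N(p)\cap N(z)$. Thus $Tp\subset p+u^\perp$ and $Tz\subset z+u^\perp$. Each $c\in Tp$ is within distance $\|u\|$ of a point of $Tz$, and that point must be $c+u$. By symmetry $Tz=Tp+u$, so the normal cones agree. □

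By Lemma 4.1, $R(p)$ is star-shaped about $p$. Likewise, $Z(x)$ is star-shaped about $x$ for $x\in K$.

**Lemma 4.2.** *Let $x,y\in K$. Let $f:[0,1]\times C\to C$ be continuous, with $f(s,z)\in Tz$, $f(0,\cdot)=\sigma_x$ and $f(1,\cdot)=\sigma_y$. Then $x$ and $y$ belong to a continuum $L\subset K$ each point of which is fixed by some $f(s,\cdot)$. In particular, $x$ and $y$ belong to a continuum contained in $\bigcup_{w\in[x,y]}Z(w)$, and $K$ is connected.*

*Proof.* Project the continuum of Lemma 2.4 to $C$. Its image lies in $K$ and meets both $Z(x)$ and $Z(y)$. Adjoin these two star-shaped sets to obtain $L$. For the last assertion, take $f(s,\cdot)=\sigma_{(1-s)x+sy}$. □

The next lemma transfers connections from a value $Tp$ to the fixed point set.

**Lemma 4.3.** *Let $p\in K$ and $x,y\in K\setminus R(p)$. Suppose that $a=P_{Tp}x$ and $b=P_{Tp}y$ are joined by a path in $Tp\setminus\{p\}$. Then $x$ and $y$ belong to a continuum $L\subset K$ with*

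$$L\cap R(p)\subset Z(x)\cup Z(y).$$

*In particular, $p\notin L$.*

*Proof.* Translate so that $p=0$. We deform $\sigma_x$ into $\sigma_y$ in three stages:

- from $\sigma_x$ to $\sigma_a$, by convex combinations;
- from $\sigma_a$ to $\sigma_b$, through the selections $\sigma_c$ with $c$ on the given path;
- from $\sigma_b$ to $\sigma_y$, by convex combinations.

By Lemma 4.2, it suffices to show that no intermediate selection fixes a point $z\in R(0)$. Such a point satisfies $z\in N(0)\cap N(z)$, by Lemma 4.1.

Let $c\in T0$, and suppose that $d=\sigma_c(z)-z$ is orthogonal to $z$. By (2.1), $\|z+d-c\|\le\|z\|$, so $\|d-c\|^2\le2\langle z,c\rangle\le0$. Thus

$$\langle\sigma_c(z)-z,z\rangle=0\quad\Longrightarrow\quad\sigma_c(z)-z=c. \tag{4.1}$$

In particular, $\sigma_c(z)\ne z$ for $c\ne0$. This settles the middle stage.

Next, suppose that $z=(1-s)\sigma_a(z)+s\sigma_x(z)$ with $0<s<1$. Put $d=\sigma_a(z)-z$ and $d'=\sigma_x(z)-z$. Both vectors have nonpositive inner product with $z$, and $(1-s)d+sd'=0$. Hence both are orthogonal to $z$. By (4.1), $d=a$, so $d'=-\lambda a$ with $\lambda>0$.

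By (2.1), $\|z+d'-x\|\le\|z-x\|$, which gives

$$\|d'\|^2\le2\langle d',x-z\rangle=-2\lambda\langle a,x\rangle.$$

But $0\in T0$ and $a=P_{T0}x\neq0$, so $\langle a,x\rangle\ge\|a\|^2>0$. This is a contradiction. The third stage is handled in the same way.

Finally, $p\notin Z(x)\cup Z(y)$ because $x,y\notin R(p)$. □

We now obtain a restriction on branching that holds in every dimension.

**Theorem 4.4.** *Let $S$ be admissible and let $p\in F(S)$. Then all but at most two components of $F(S)\setminus\{p\}$ are contained in a compact subset of $F(S)$ that is star-shaped about $p$.*

*Proof.* Pass to $T$ by Lemma 2.2. If the convex set $Tp$ is not contained in a line, then $Tp\setminus\{p\}$ is path connected. Hence $Tp\setminus\{p\}$ has at most two path components. It has two only when $Tp$ is a segment with $p$ in its relative interior.

By Lemma 4.3, among any three points of $K\setminus R(p)$, two lie in the same component of $K\setminus\{p\}$. So $R(p)$ is the required subset. □

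For the next two lemmas, assume that $\dim K\le1$. Lemma 2.7 then has two consequences.

**(U1)** A continuum in $K$ that contains the ends of an arc $J\subset K$ contains $J$.

**(U2)** Three points that are pairwise joined by segments in $K$ are collinear.

**Lemma 4.5.** *If $p\preceq z$, $[z,x]\subset K$, and $p,z,x$ are not collinear, then $z\preceq p$.*

*Proof.* Put $u=z-p$ and $m=p+\tau u$, where $0<\tau<1$. The set $[p,z]\cup[z,x]$ is an arc in $K$. By Lemma 4.2 and (U1), $m\in Z(w)$ for some $w=p+s(x-p)$ with $0\le s\le1$.

The convex cone $N(m)$ contains $w-m$ and $u$. If $s>0$, it therefore contains

$$\frac1s(w-m)+\tau\Big(\frac1s-1\Big)u=x-m.$$

Then $[m,x]\subset K$ by Lemma 4.1, and the points $m,z,x$ contradict (U2). Hence $s=0$, which means $m\preceq p$. Letting $\tau\to1$ gives $z\preceq p$. □

**Lemma 4.6.** *The relation $\preceq$ is transitive. If $p\preceq y$ and $q\preceq y$, then $p\preceq q$ or $q\preceq p$.*

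*Proof.* Let $p\preceq z\preceq x$. If $z\preceq p$, then $N(p)=N(z)$ contains both $z-p$ and $x-z$, so $p\preceq x$. Otherwise, Lemma 4.5 gives $x-z=\lambda(z-p)$ for some real $\lambda$. A negative $\lambda$ would give $p-z\in N(z)$, which is excluded. Thus $\lambda\ge0$, and again $p\preceq x$.

Now let $p\preceq y$ and $q\preceq y$. If $y\preceq p$, then $q\preceq p$ by transitivity. Otherwise, Lemma 4.5 gives $q-y=\lambda(p-y)$. Since $y-q\in N(y)$ by Lemma 4.1, a negative $\lambda$ would give $y\preceq p$. Thus $\lambda\ge0$. One of $p,q$ then lies on the segment joining the other to $y$, and Lemma 4.1 applies. □

**Theorem 4.7.** *Let $S$ be admissible, and suppose that $\dim F(S)\le1$. Then either $F(S)$ is star-shaped, or there is a continuous surjection $\pi:F(S)\to[0,1]$ such that*

$$\{(\pi(x),x):x\in F(S)\}$$

*is a star bundle over $[0,1]$ and each $\pi^{-1}(t)$, $0<t<1$, is a hyperplane section of $F(S)$.*

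*Proof.* Pass to $T$ by Lemma 2.2. The argument has five steps.

**Step 1:** We decompose $K$ into star-shaped sets. Write $x\sim y$ if $Z(x)\cap Z(y)\ne\emptyset$. This is an equivalence relation by Lemma 4.6, and it is closed by compactness. Let

$$E=\{p\in K:Z(p)\subset R(p)\}$$

be the set of minimal points for $\preceq$.

For $x\in K$, the nonempty compact sets $Z(q)$, $q\in Z(x)$, are nested by Lemma 4.6. Any point of their intersection belongs to $E\cap Z(x)$. Thus every equivalence class meets $E$.

If $p\in E$ and $q\in Z(p)\cap Z(x)$, then $p\preceq q\preceq x$. Hence the class of $p$ is exactly $R(p)$. Minimality and transitivity also give

$$E\cap R(p)=Z(p)\qquad(p\in E). \tag{4.2}$$

This set equals $Z(q)$ for each of its points $q$. It is therefore compact and convex.

Let $\pi:K\to Y=K/{\sim}$ be the quotient map. Since the relation is closed, $Y$ is a metrizable continuum. The fibres of $\pi$ are connected, so preimages of continua are continua.

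**Step 2:** We show that $Y$ is locally connected. Let $O\subset Y$ be open, let $\eta\in O$, and put $R=\pi^{-1}(\eta)$. We have $Z(w)\subset R$ for $w\in R$. By compactness and continuity of $\sigma_w(z)$, there is $\delta>0$ such that

$$d(w,R)<\delta\quad\Longrightarrow\quad Z(w)\subset\pi^{-1}(O).$$

Let $x\in K$ satisfy $d(x,R)<\delta$. Lemma 4.2, applied to $x$ and a nearest point of $R$, joins $x$ to $R$ by a continuum in $\pi^{-1}(O)$. So the component of $\eta$ in $O$ contains

$$Y\setminus\pi\big(\{x\in K:d(x,R)\ge\delta\}\big),$$

which is an open neighbourhood of $\eta$. Hence components of open sets are open.

**Step 3:** We show that $Y$ is a point or an arc. Suppose first that $Y$ contains a simple closed curve. Divide it into two arcs with common ends. Their preimages are continua whose intersection consists of two disjoint fibres, contrary to Lemma 2.7.

Next, transitivity gives $Z(x)\cap R(p)=\emptyset$ for $x\in K\setminus R(p)$. Therefore

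$$\text{the continuum }L\text{ in Lemma 4.3 is disjoint from }R(p). \tag{4.3}$$

Suppose that $Y$ contains a simple triod with centre $\pi(p)$, where $p\in E$. Choose a point of $K$ above each of its three ends. Since $Tp\setminus\{p\}$ has at most two path components, two of these points lie in a continuum $L\subset K\setminus R(p)$.

Let $J$ be the arc of the triod between the corresponding ends. By Lemma 2.7, $L\cap\pi^{-1}(J)$ is connected. Its image is a connected subset of $J$ that contains both ends and omits $\pi(p)$, which is impossible.

By Lemma 2.6, $Y$ is a point or an arc. If $Y$ is a point, then $K$ is star-shaped. From now on, we identify $Y$ with $[0,1]$.

**Step 4:** We describe the interior fibres. Let $p\in E$ and $0<\pi(p)<1$. If $\pi(x)<\pi(p)<\pi(y)$, then no continuum in $K\setminus R(p)$ contains both $x$ and $y$. By (4.3), the points $P_{Tp}x$ and $P_{Tp}y$ lie in different path components of $Tp\setminus\{p\}$. Consequently,

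$$Tp=[p+\alpha,p+\beta],$$

where $\alpha$ and $\beta$ are nonzero vectors with opposite directions. This applies to every such pair $x,y$, so we can label the vectors to satisfy

$$\langle x-p,\beta\rangle<0\ \text{ if }\pi(x)<\pi(p),\qquad\langle y-p,\alpha\rangle<0\ \text{ if }\pi(y)>\pi(p). \tag{4.4}$$

Moreover, $N(p)=\beta^\perp$. The fibre through $p$ is thus the hyperplane section $K\cap(p+\beta^\perp)$.

**Step 5:** We show that $E$ is closed. Let $p_n\in E$ and $p_n\to z$. Put $t_n=\pi(p_n)$ and $t=\pi(z)$. If $t_n=t$ infinitely often, then $z\in E$ by (4.2). Otherwise, after passing to a subsequence and possibly reversing $[0,1]$, we may assume $t<t_n<1$.

Write $Tp_n=[p_n+\alpha_n,p_n+\beta_n]$ as in Step 4. By compactness of $C$, we may assume $\alpha_n\to\alpha$ and $\beta_n\to\beta$. Then $\alpha,\beta$ are linearly dependent, $Tz=[z+\alpha,z+\beta]$, and

$$N(z)=\{v:\langle v,\alpha\rangle\le0,\ \langle v,\beta\rangle\le0\}.$$

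Choose $y\in\pi^{-1}(1)$ and $q\in E\cap\pi^{-1}(t)$. Passing to the limit in (4.4) gives

$$\langle y-z,\alpha\rangle\le0,\qquad\langle q-z,\beta\rangle\le0. \tag{4.5}$$

If $\beta=0$, then the first inequality yields $z\preceq y$, contradicting $t<1$. Hence $\beta\ne0$, and $\alpha$ is a multiple of $\beta$.

Since $q\preceq z$, Lemma 4.1 gives $z-q\in N(z)$. Together with the second inequality in (4.5), this shows that $q-z$ is orthogonal to $\beta$, and hence to $\alpha$. Therefore $z\preceq q$, and $z\in E$ by (4.2).

By Steps 1 and 5, the set $\{(\pi(p),p):p\in E\}$ is a spine for $\{(\pi(x),x):x\in K\}$. □

The map $x\mapsto(\pi(x),x)$ is an embedding. Theorems 3.1 and 4.7 therefore give the classification.

**Corollary 4.8.** *For a nonempty compact metric space $X$ of dimension at most one, the following are equivalent.*

(i) *$X$ is homeomorphic to the fixed point set of an admissible mapping in some Hilbert space.*

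(ii) *$X$ is homeomorphic to the fixed point set of an admissible nonexpansive mapping on a compact convex subset of some Hilbert space.*

(iii) *$X$ is homeomorphic to a star bundle over a point or over $[0,1]$.*

## 5. Applications

### 5.1. Locally Connected Curves and Graphs

A *dendrite* is a locally connected continuum containing no simple closed curve. A *branch point* of a dendrite is a point whose complement has at least three components. We use the following standard facts [9, Chapter X], [14, Chapter V].

- Any two distinct points of a dendrite are joined by a unique arc.
- Its subcontinua are dendrites, and nonempty intersections of subcontinua are connected.
- A dendrite without branch points is a point or an arc.
- The complement of a subcontinuum has at most countably many components. Each has a one-point boundary, and their diameters tend to zero if there are infinitely many.

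**Theorem 5.1.** *A one-dimensional locally connected continuum is homeomorphic to the fixed point set of an admissible mapping if and only if it is a dendrite whose branch points lie on one arc. In that case, the mapping can be chosen nonexpansive on a compact convex subset of $\mathbb R^3$.*

*Proof.* Suppose that $K$ is one-dimensional and locally connected. By Lemma 2.7, it is a dendrite. Assume that its branch points do not lie on an arc, and let $K'$ be the smallest subcontinuum containing them.

Then $K'$ has a branch point $p$, so it meets three components $U_1,U_2,U_3$ of $K\setminus\{p\}$. Each $U_i$ contains a branch point of $K$. Otherwise, $K'\setminus U_i$ would be a smaller continuum containing all branch points.

By Theorem 4.4, some $U_i$ satisfies $[p,x]\subset K$ for every $x\in U_i$. Let $b\in U_i$ be a branch point. Choose $x,y$ in two different components of $K\setminus\{b\}$, neither of which contains $p$. Then $x,y\in U_i$, and the segments $[p,x]$ and $[p,y]$ both pass through $b$. So $x$ and $y$ lie beyond $b$ on the same half-line from $p$. This gives $[x,y]\subset K\setminus\{b\}$, a contradiction.

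Conversely, let $X$ be a dendrite whose branch points lie on an arc, which we identify with $[0,1]$. Let $U_n$ be the components of $X\setminus[0,1]$. The closure of $U_n$ is a dendrite without branch points. It is therefore an arc, attached by one end at a point $t_n\in[0,1]$.

Put $v_n=n^{-1}(\cos n^{-1},\sin n^{-1})\in\mathbb R^2$. Map $[0,1]$ to $[0,1]\times\{0\}$. Map $\overline{U_n}$ homeomorphically onto $\{t_n\}\times[0,v_n]$, sending $t_n$ to $(t_n,0)$. Since the diameters tend to zero, this is a homeomorphism of $X$ onto

$$\big([0,1]\times\{0\}\big)\cup\bigcup_n\big(\{t_n\}\times[0,v_n]\big)\subset\mathbb R^3 .$$

This set is a star bundle with spine $[0,1]\times\{0\}$, so Theorem 3.1 applies. □

**Corollary 5.2.** *A nonempty finite graph is homeomorphic to the fixed point set of an admissible mapping if and only if it is a tree whose vertices of degree at least three lie on one path. Up to homeomorphism, these are the caterpillar trees.*

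### 5.2. Mappings with an Endpoint

The endpoint condition in [11] is imposed at every common fixed point. For one admissible mapping, we can describe exactly what a single endpoint implies, in any dimension.

**Corollary 5.3.** *Let $p\in X\subset H$. There is an admissible mapping $S$ with $F(S)=X$ and $Sp=\{p\}$ if and only if $X$ is compact and star-shaped about $p$.*

*Proof.* If $Sp=\{p\}$, then $N(p)=H$, so $F(S)=R(p)$. Conversely, apply Theorem 3.1 with $\Lambda$ a point and with spine $\{p\}$. □

## 6. Examples

**Example 6.1.** The topologist's sine curve

$$X=\{(t,\sin(1/t)):0<t\le1\}\cup\big(\{0\}\times[-1,1]\big)$$

is a star bundle with spine $X$. It is therefore the fixed point set of a convex-valued nonexpansive mapping on $[0,1]\times[-1,1]$. Thus Ricceri's absolute retract theorem does not extend to Lipschitz constant one. Even path connectedness fails, already on a rectangle.

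**Example 6.2.** Join a vertex $p$ to three vertices $b_1,b_2,b_3$, and attach two leaves to each $b_i$. The resulting tree has six leaves, and no path contains all of $b_1,b_2,b_3$. By Corollary 5.2, it is not homeomorphic to the fixed point set of any admissible mapping in any Hilbert space, although it is a compact absolute retract. If any one leaf is removed together with its edge, the remaining tree does occur.

**Example 6.3.** The cone over the Cantor set occurs, by Corollary 5.3. The pseudo-arc does not. It contains no arc, so it has no star-shaped copy. It is also not a union of two proper subcontinua [9], whereas the second alternative of Theorem 4.7 would express it as $\pi^{-1}([0,\tfrac12])\cup\pi^{-1}([\tfrac12,1])$.

## 7. Conclusion

We classified, up to homeomorphism, the fixed point sets of dimension at most one for strict pseudo-contractions with convex values and relatively compact range in Hilbert spaces. They are the star bundles of dimension at most one over a point or an interval, and the answer does not depend on $k\in[0,1)$. The construction in Theorem 3.1 and the branching restriction in Theorem 4.4 hold in every dimension. We have not obtained a classification in dimension two or higher, or without compactness of the range.

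## References

[1] Browder, F.E., *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4** (1960), 183–191.

[2] Browder, F.E., Petryshyn, W.V., *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228.

[3] Bruck, R.E., *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc., **179** (1973), 251–262.

[4] Chanthorn, P., Chaoha, P., *Fixed point sets of set-valued mappings*, Fixed Point Theory Appl., **2015** (2015), Art. 56.

[5] Chidume, C.E., Chidume, C.O., Djitté, N., Minjibir, M.S., *Convergence theorems for fixed points of multivalued strictly pseudocontractive mappings in Hilbert spaces*, Abstr. Appl. Anal., **2013** (2013), Art. 629468.

[6] Hurewicz, W., Wallman, H., *Dimension Theory*, Princeton University Press, Princeton, 1941.

[7] Khan, A.R., *Properties of fixed point set of a multivalued map*, J. Appl. Math. Stoch. Anal., **2005** (3) (2005), 323–331.

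[8] Ko, H.-M., *Fixed point theorems for point-to-set mappings and the set of fixed points*, Pacific J. Math., **42** (1972), 369–379.

[9] Nadler, S.B., Jr., *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.

[10] Neumann, E., *Computational problems in metric fixed point theory and their Weihrauch degrees*, arXiv:1506.05127 (2015).

[11] Owolabi, A.O.-E., Alakoya, T.O., Mewomo, O.T., *A modified inertial shrinking projection algorithm with adaptive step size for solving split generalized equilibrium, monotone inclusion and fixed point problems*, Stud. Univ. Babeş-Bolyai Math.

[12] Ricceri, B., *Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur., **81** (1987), 283–286.

[13] Saint Raymond, J., *Fixed points for non-expansive set-valued mappings*, Le Matematiche, **74** (2) (2019), 321–336.

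[14] Whyburn, G.T., *Analytic Topology*, Amer. Math. Soc. Colloq. Publ., Vol. 28, New York, 1942.
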